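# Broadcast Guidance of Agents in Linear Cyclic Pursuit with Time-Varying Deviation Angles and Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segall and Bruckstein described the motion of $n$ agents in deviated linear cyclic pursuit when some of them detect a broadcast velocity. Their agents have unit gains and share one constant deviation angle, whose critical value is $\pi/n$. We let every agent have its own time-varying angle and gain. For unit gains, the worst-case critical angle is still exactly $\pi/n$. We derive the motion below this angle for any broadcast, and at this angle for a constant broadcast with fixed leaders. When the gains vary in a fixed interval $[1,\kappa]$ with $\kappa>1$, the worst-case critical angle is $\exp(-\Theta(\sqrt n))$. Periodic gains and a common constant angle already give the upper bound.

## 1 Introduction

This paper continues the study of broadcast guidance in deviated cyclic pursuit begun by Segall and Bruckstein [1]. There are $n\ge3$ planar single integrators, and agent $i$ senses the relative position of agent $i+1$. **Agent indices are taken modulo $n$.** We identify the plane with $\mathbb C$ and write $j=\sqrt{-1}$, so that the rotation $R(\theta)$ of [1] is multiplication by $e^{-j\theta}$.

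The rule of movement is

$$\dot p_i=a_i(t)(p_{i+1}-p_i)+b_i(t)U_c(t),\qquad a_i(t)=k_i(t)e^{-j\theta_i(t)},\tag{1}$$

where

- $k_i$ is the gain of agent $i$ and $\theta_i$ is its deviation angle;
- $U_c$ is the broadcast velocity, assumed locally bounded;
- $b_i=1$ if agent $i$ detects the broadcast, in which case it is a *leader*, and $b_i=0$ otherwise.

All signals are measurable. The analysis in [1] requires $k_i\equiv1$ and $\theta_i\equiv\theta$, so that the system matrix is constant and circulant. We remove both requirements.

### 1.1 Literature survey

Pavone and Frazzoli [2] found the threshold $\pi/n$ for autonomous pursuit with a common constant angle, and Ren [3] treated other fixed networks. Segall and Bruckstein [1] added the broadcast. They obtained a moving linear formation below the threshold and circular motion about moving centers at the threshold.

Mukherjee and Ghose [4] allowed unequal constant gains and angles and gave sufficient conditions for stability. Li, Li and Rajan [5] considered unequal constant rotations on undirected networks. These are eigenvalue analyses, which do not decide stability when the coefficients vary in time. Saloff-Coste and Zúñiga [6] showed that bounded time-dependent perturbations can change the behavior of a random walk drastically. We know of no earlier determination of the critical angle for (1).

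Several of our tools come from elsewhere. The estimate for unit gains is of the circle-criterion type [7]. For varying gains we borrow from the *coin problem* for branching programs:

- width reduction by random restrictions, from Brody and Verbin [8] and Steinberger [9];
- iteration of a first-order bound that is relative to the acceptance probability, from Chattopadhyay, Hatami, Reingold and Tal [10];
- amplification of a small bias by an AND/OR tree, from Valiant [11].

The bounds of [8–10] are at least exponential in the number of states, which here is $n$. The exponent $\sqrt n$ comes from combining width reduction with coalescence on the ring at every time scale.

### 1.2 Overview of the new results

#### 1.2.1 Group dynamics

Let $P=(p_i)$, $B=(b_i)$, $n_l=\sum_i b_i$ and $(Mx)_i=x_{i+1}-x_i$. Then (1) reads

$$\dot P=A(t)P+BU_c,\qquad A=\operatorname{diag}(a_i)\,M.$$

We call $MP$ the *shape* of the group. For a vector $x$, we write $x^\perp$ for $x$ with its mean subtracted from every entry, and $\|x\|$ for its Euclidean norm.

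A *$(\theta,\kappa)$-schedule* is a choice of coefficients with $|\theta_i(t)|\le\theta$ and $1\le k_i(t)\le\kappa$. The **critical angle** $\theta_c(n,\kappa)$ is the supremum of the $\theta$ such that, with $U_c=0$, the shape tends to zero for every $(\theta,\kappa)$-schedule and every initial position.

A schedule is **cohesive** if there are $C_0,\mu>0$ and a vector $w(t)$ with $\sum_iw_i=1$ such that, for all $P(0)$, $B$ and $U_c$,

$$\boxed{p_i(t)=w(0)^TP(0)+\int_0^t\beta(s)U_c(s)\,ds+\Delta_i(t),\qquad\beta=w^TB,}$$

where

$$|\Delta_i(t)|\le C_0e^{-\mu t}\|P(0)^\perp\|+C_0\int_0^te^{-\mu(t-s)}\|B(s)^\perp\|\,|U_c(s)|\,ds.$$

Under a bounded broadcast, the agents then stay at a bounded distance from a point moving with velocity $\beta U_c$. If all agents are leaders, they gather and move with velocity $U_c$.

#### 1.2.2 The emergent behavior

Put $\omega=2\sin(\pi/n)$.

**Theorem 1 (unit gains).** *We have $\theta_c(n,1)=\pi/n$. Moreover, the following holds for every $(\theta,1)$-schedule.*

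*(a) If $\theta<\pi/n$, the schedule is cohesive with $\mu=\omega(\omega-2\sin\theta)/(2\cos\theta)$. With $\rho=2\sin\theta/\omega$, at every time*

$$\Big|\beta-\frac{n_l}n\Big|\le\frac{\rho}{\sqrt{1-\rho^2}}\,\frac{\sqrt{n_l(n-n_l)}}n.$$

*(b) If $\theta=\pi/n$ and $B,U_c$ are constant, the shape stays bounded. For $\varepsilon=\pm1$ let $\psi_\varepsilon(t)=\sum_i|\theta_i(t)-\varepsilon\pi/n|$.*

- *If $\int_0^\infty\psi_\varepsilon<\infty$ for one sign $\varepsilon$, then*
$$\boxed{p_i(t)=p_*+\frac{n_l}nU_ct+\sigma_ie^{j\varepsilon\pi/n}U_c+re^{j\varepsilon(\omega t+2\pi i/n)}+o(1).}$$
*Here $\sigma_{i+1}-\sigma_i=n_l/n-b_i$, $\sum_i\sigma_i=0$, $p_*\in\mathbb C$, and $r\in\mathbb C$ is a nonconstant affine function of $P(0)$.*
- *Otherwise, the difference between the shapes of any two solutions tends to zero.*

**Theorem 2 (varying gains).** *For every $K>1$ there are $c,C>0$ such that, for all $n\ge3$ and $1\le\kappa\le K$,*

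$$\boxed{e^{-CQ}\le\theta_c(n,\kappa)\le\pi e^{-cQ},\qquad Q=\log n+\sqrt{n(\kappa-1)}.}$$

*More precisely:*

*(a) If $\theta\le e^{-CQ}$, every $(\theta,\kappa)$-schedule is cohesive. Whenever there is at least one leader, $\beta\ne0$ and $|\arg\beta|\le\arcsin(1/10)$.*

*(b) There are periodic, piecewise constant gains in $[1,\kappa]$, and a common constant angle of modulus at most $\pi e^{-cQ}$, for which the zero input shape grows exponentially from almost every initial position.*

*Remark 1.1.* If all $a_i(t)$ are equal, then $w=\mathbf 1/n$ and $\beta=n_l/n$. For a constant cohesive schedule, $w_i=a_i^{-1}/\sum_ma_m^{-1}$. If $B$ and $U_c$ are also constant, then $p_{i+1}-p_i\to(\beta-b_i)U_c/a_i$. Thus Theorem 1 contains both behaviors found in [1].

*Remark 1.2.* For $\theta_i\equiv\varepsilon\pi/n$, the proof gives
$$r=\frac1n\sum_m\big(p_m(0)-\sigma_me^{j\varepsilon\pi/n}U_c\big)e^{-2\pi j\varepsilon m/n}.$$
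The radius therefore depends in general on $B$ and $U_c$, contrary to a remark in [1]. Our $\sigma$ also corrects a sign there.

Theorem 1 is proved in Section 2, Theorem 2(a) in Section 3 and Theorem 2(b) in Section 4.

### 1.3 Preliminaries: the transition matrix

Let $\Phi(t,s)$ be the transition matrix of $\dot P=AP$. It satisfies $\Phi\mathbf 1=\mathbf 1$.

**Lemma 1.1.** *If $\|M\Phi(t,s)\|=O(e^{-\mu(t-s)})$ uniformly in $t\ge s\ge0$, the schedule is cohesive, and $\Phi(t,s)\to\mathbf 1w(s)^T$ as $t\to\infty$.*

*Proof.* Since $\partial_t\Phi=\operatorname{diag}(a_i)M\Phi$, the matrix $\Phi(t,s)$ converges at rate $\mu$. The limit is annihilated by $M$, so it has the form $\mathbf 1w(s)^T$, with $w^T\mathbf 1=1$. The difference $\Phi-\mathbf 1w^T$ annihilates $\mathbf 1$. Variation of constants now gives the claim. ∎

For fixed $t_1$, the vector $y(t)^T=y(0)^T\Phi(t_1,t_1-t)$ solves the *adjoint equation*

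$$\dot y_i=a_{i-1}y_{i-1}-a_iy_i,\tag{2}$$

with the coefficients read in reversed time. We use this reversed time whenever we work with (2).

When $a_i=k_i>0$, equation (2) governs the law of a walker on $\mathbb Z_n$ that jumps from $i$ to $i+1$ at rate $k_i(t)$. We use the standard graphical construction. At each site $i$ place *arrows* at the times of an independent Poisson process of intensity $k_i(t)$, and let a walker jump whenever it meets an arrow. Let $\varphi_{s,t}(i)$ be the position at time $t$ of the walker that is at $i$ at time $s$. Walkers that meet stay together.

We need three facts about a Poisson process $\mathcal N$ with finite intensity measure $\lambda m$ [12, Chapters 4, 18, 19]. The Mecke formula states that
$$\mathbb E\sum_{x\in\mathcal N}g(x,\mathcal N\setminus x)=\lambda\int\mathbb E\,g(x,\mathcal N)\,dm(x)\qquad(g\ge0).$$
Next, let $f$ be a bounded function of $\mathcal N$, and let $D_xf$ be its increment when the point $x$ is added. The Poincaré inequality and the Margulis–Russo formula are

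$$\operatorname{Var}f\le\lambda\int\mathbb E(D_xf)^2\,dm,\qquad\frac d{d\lambda}\mathbb Ef=\int\mathbb E\,D_xf\,dm.\tag{3}$$

## 2 Derivation of the Emergent Behavior for Unit Gains

In this section $k_i\equiv1$ and $|\theta_i|\le\theta\le\pi/n$. Constants may depend on $n$ and on the constant input.

### 2.1 Zero input dynamics

Without input, the shape $x=MP$ has zero sum and satisfies

$$\dot x_i=a_{i+1}x_{i+1}-a_ix_i.\tag{4}$$

Write $\nabla x_i=x_i-x_{i-1}$. Fourier expansion gives $\|\nabla x\|\ge\omega\|x^\perp\|$. For zero-sum $x$, equality forces $x_{i+1}+x_{i-1}=2\cos(2\pi/n)x_i$ for all $i$.

**Lemma 2.1.** *Every solution of (4), with zero sum or not, satisfies*

$$\cos\theta\,\frac d{dt}\|x\|^2\le-\|\nabla x\|\big(\|\nabla x\|-2\sin\theta\,\|x\|\big).\tag{5}$$

*With $\delta_i=a_i\cos\theta-1$, the quantity $\mathcal D=-2\cos\theta\,\frac d{dt}\|x\|^2$ equals*

$$\big(\|\nabla x\|^2-4\sin^2\theta\,\|x\|^2\big)+\sum_i|\nabla x_i+2\delta_ix_i|^2+8\cos\theta\sum_i(\cos\theta_i-\cos\theta)|x_i|^2.\tag{6}$$

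*Proof.* Summation by parts and the identity $2\Re\sum_ix_i\overline{\nabla x_i}=\|\nabla x\|^2$ give
$$\cos\theta\,\frac d{dt}\|x\|^2=-\|\nabla x\|^2-2\Re\sum_i\delta_ix_i\overline{\nabla x_i}.$$
Also $|\delta_i|^2=\sin^2\theta-2\cos\theta(\cos\theta_i-\cos\theta)\le\sin^2\theta$. Cauchy–Schwarz gives (5), and completing the square gives (6). ∎

Let $E_\varepsilon$ be the complex line spanned by $(e^{2\pi j\varepsilon i/n})_i$. Let $\Gamma_\varepsilon(\eta)$ be the cone of nonzero zero-sum vectors with $\operatorname{dist}(x,E_\varepsilon)\le\eta\|x\|$. Fix $\eta>0$ so small that the two cones $\Gamma_\pm(3\eta)$ are disjoint and contain no vector with a zero entry.

**Lemma 2.2.** *Let $\theta=\pi/n$. There is $c>0$ such that, for zero-sum $x$,*

- *$\mathcal D\ge c\|x\|^2$ outside $\Gamma_+(\eta)\cup\Gamma_-(\eta)$;*
- *$\mathcal D\ge c\,\psi_\varepsilon\|x\|^2$ on $\Gamma_\varepsilon(3\eta)$.*

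*Proof.* All three terms of (6) are nonnegative. Suppose that they vanish and $x\ne0$. Wherever $x_i\neq0$, the third term gives $\theta_i=\varepsilon_i\pi/n$ with $\varepsilon_i=\pm1$, and the second gives $x_{i-1}=e^{-2\pi j\varepsilon_i/n}x_i$. Hence no entry is zero. The equality case for the first term then gives $\varepsilon_{i+1}=\varepsilon_i$. So $\mathcal D=0$ only if $x\in E_\varepsilon$ and $\psi_\varepsilon=0$ for some $\varepsilon$.

The first claim follows by compactness. So does the second, on the set of angles where some $\varepsilon\theta_i\le0$. If all $\varepsilon\theta_i\ge0$, use the third term of (6) and the concavity bound
$$\cos\theta_i-\cos\theta\ge(1-\cos\theta)(\theta-|\theta_i|)/\theta.\qquad∎$$

### 2.2 Input induced dynamics

**Proof of Theorem 1(a).** By (5), the zero input shape decays at rate $\mu$, so Lemma 1.1 applies.

Equation (2) becomes (4) under $i\mapsto-i$, so its solutions also satisfy (5). Start from $y(0)=\mathbf 1/n$. Then $\|y\|^2=1/n+\|y^\perp\|^2$, and this quantity cannot increase while $\|y^\perp\|\ge\rho\|y\|$. Therefore
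$$\|y^\perp\|^2\le\frac{\rho^2}{n(1-\rho^2)}.$$
Letting $t_1\to\infty$ gives the same bound for $w$. Finally, $\beta-n_l/n=(w^\perp)^TB^\perp$ and $\|B^\perp\|^2=n_l(n-n_l)/n$. ∎

For a common constant angle $\theta'$ slightly above $\pi/n$, the matrix $A$ has the eigenvalue $j\omega e^{-j(\theta'-\pi/n)}$, whose real part is positive. Hence $\theta_c(n,1)=\pi/n$.

**Proof of Theorem 1(b).**

*Boundedness.* The shape $x^\varepsilon=e^{j\varepsilon\pi/n}U_cM\sigma$ is an equilibrium of the forced shape equation when $\psi_\varepsilon=0$. Choose a smooth map $g$ on the nonzero zero-sum vectors that is constant on rays and equals $x^\varepsilon$ on $\Gamma_\varepsilon(2\eta)$. Put $W=\|x-g(x)\|^2$, and let $\|x\|$ be large.

If $x\in\Gamma_\varepsilon(\eta)$, then $u=x-x^\varepsilon$ lies in $\Gamma_\varepsilon(3\eta)$ and satisfies (4) with a forcing term $O(\psi_\varepsilon)$. By Lemma 2.2,
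$$\dot W\le\psi_\varepsilon\,(-c\|u\|^2+C\|u\|)\le0.$$
Outside both cones $\Gamma_\pm(\eta)$, we use that $g(x)$ and $\frac d{dt}g(x)$ are bounded, and obtain $\dot W\le-c\|x\|^2+C\|x\|\le0$. Thus $x$ stays bounded.

*The case $\int\psi_\varepsilon<\infty$.* The vector $Y=P-\frac{n_l}nU_ct\mathbf 1-e^{j\varepsilon\pi/n}U_c\sigma$ satisfies
$$\dot Y=e^{-j\varepsilon\pi/n}MY+\operatorname{diag}(a_i-e^{-j\varepsilon\pi/n})\,x.$$
The last term is integrable, because $x$ is bounded. The normal matrix $e^{-j\varepsilon\pi/n}M$ has eigenvalue $0$ on $\mathbf 1$ and eigenvalue $j\varepsilon\omega$ on $E_\varepsilon$. Its other eigenvalues have negative real parts. Variation of constants in each mode gives the stated formula.

The coefficient $r$ is affine in $P(0)$. To see that it is not constant, take the zero input solution that equals a unit vector of $E_\varepsilon$ at a late time $t_0$. The norm of its shape is nonincreasing, so the forcing after $t_0$ has integral $O(\int_{t_0}^\infty\psi_\varepsilon)$. For large $t_0$ this solution has $r\ne0$.

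*The remaining case.* The difference $x$ of two shapes solves (4), so $\|x\|$ is nonincreasing and $\int\mathcal D<\infty$. Suppose that $\lim\|x\|>0$. Since $x$ is Lipschitz, each passage between $\Gamma_+(\eta)$ and $\Gamma_-(\eta)$ contributes at least a fixed positive amount to $\int\mathcal D$. So $x$ eventually avoids one of these cones, say $\Gamma_{-\varepsilon}(\eta)$. From then on Lemma 2.2 gives $\mathcal D\ge c'\psi_\varepsilon$. Hence $\psi_\varepsilon$ is integrable, a contradiction. ∎

## 3 Derivation of the Emergent Behavior for Varying Gains

Put $\gamma=\kappa-1$. Here and in Appendix A, constants depend only on $K$. We compare (2) with the walker that has the real rates $k_i$. Set

$$d=\lceil C_1Q^4\rceil,\qquad H_N=dn^3\lceil8\kappa^{n/N}\rceil,\qquad T=H_1,$$

where $C_1$ is a sufficiently large constant.

### 3.1 The walker without deviation

**Lemma 3.1.** *For every integer $N\ge1$ and every $s$, we have $\mathbb P\big(|\varphi_{s,s+H_N}(\mathbb Z_n)|>N\big)\le ne^{-d}$.*

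*Proof.* If more than $N$ sites are occupied, two walkers have a gap $u\le n/(N+1)$. Until they meet, the gap changes by $\pm1$ at total rate at least $2$. Each change is $-1$ with conditional probability at least $1/(1+\kappa)$.

Generate the holding times from independent unit exponentials, and the directions from independent uniform variables. Each holding time is then at most half its exponential. The gap is dominated by a random walk, independent of the exponentials, that steps down with probability $1/(1+\kappa)$.

Started at $u$, this walk leaves $(0,2u)$ through $0$ with probability $1/(1+\kappa^u)$. Its exit time has mean at most $u^2$ and, by reflection of paths, is independent of the exit side. Apply Markov's inequality to the exit time and to the duration of $2u^2$ steps. The two walkers then meet within time $2u^2\le n^2$ with probability at least
$$\frac1{4(1+\kappa^u)}\ge\frac18\kappa^{-n/N}.$$

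Hence a time $H_N/n$ fails to reduce a count above $N$ with probability at most $e^{-d}$. Fewer than $n$ reductions are needed. ∎

In the next two lemmas, $\nu(t)$ is the law of a walker whose initial law satisfies $\nu_i(0)\ge1/(2n)$ for all $i$.

**Lemma 3.2.** *For all $i$ and $t$, we have $\nu_i(t)\ge e^{-5Q^4}$.*

*Proof.* Starting at time $\max(0,t-n^2)$, let $\tilde\nu$ evolve from $\nu$ with all rates equal to $1$. Then $\tilde\nu_i(t)\ge1/(2n)$. For $t\le n^2$ this holds because the uniform law is invariant. For $t>n^2$ it follows from the Fourier bound $|n\tilde\nu_i(t)-1|\le2\sum_{m\ge1}e^{-8m^2}$.

Put $f_i=\tilde\nu_i/\nu_i$ and $J=\sum_i\nu_if_i^2$. Initially $J=1$, and
$$\dot J=\sum_i\nu_i\big[2(1-k_i)f_i(f_{i+1}-f_i)-k_i(f_{i+1}-f_i)^2\big]\le\gamma^2J.$$
Thus $\nu_i(t)\ge\tilde\nu_i(t)^2/J\ge e^{-\gamma^2n^2}/(4n^2)\ge e^{-5Q^4}$. ∎

The main estimate is the following lemma, proved in Appendix A.

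**Lemma 3.3.** *There is $\Lambda\le e^{CQ}$ such that, for all $t\le T$ and all sites $z$, the function $h_i(s)=\mathbb P(\varphi_{s,t}(i)=z)$ satisfies*

$$\int_0^t\sum_ik_i(s)\,\nu_i(s)\,|h_{i+1}(s)-h_i(s)|\,ds\le\Lambda\,\nu_z(t).\tag{7}$$

### 3.2 Proof of Theorem 2(a)

Assume $\theta\le1/(101\Lambda)$. Let $y$ solve (2) with $y(0)=\nu(0)$. Since $\dot h_i=-k_i(h_{i+1}-h_i)$, differentiating $\sum_iy_ih_i$ gives
$$y_z(t)-\nu_z(t)=\int_0^t\sum_i(a_i-k_i)\,y_i\,(h_{i+1}-h_i)\,ds.$$
Let $\epsilon=\max_{z,\,t\le T}|y_z(t)/\nu_z(t)-1|$. From $|a_i-k_i|\le\theta k_i$ and (7) we get $\epsilon\le\theta\Lambda(1+\epsilon)$, so $\epsilon\le1/100$.

Fix any interval of length $T$. Let $\Phi$ be its transition matrix, and let $\Phi^0$ be the transition matrix with all angles set to zero. Put $\bar\nu^T=\frac1n\mathbf 1^T\Phi^0$. Lemmas 3.1 and 3.2 give
$$|\Phi^0_{iz}-\bar\nu_z|\le ne^{-d}\le\bar\nu_z/100.$$
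Let $\mathbf e_i$ be the $i$th unit vector, and apply the bound on $\epsilon$ to the initial laws $\mathbf 1/n$ and $(\mathbf e_i+\mathbf 1/n)/2$. This gives $|\Phi_{iz}-\Phi^0_{iz}|\le(\Phi^0_{iz}+2\bar\nu_z)/100$, and therefore

$$|\Phi_{iz}-\bar\nu_z|\le\bar\nu_z/20\qquad\text{for all }i,z.\tag{8}$$

The difference of two rows of $\Phi$ has zero sum and $\ell^1$ norm at most $1/10$. So the zero input diameter shrinks by a factor of at least $10$ on every interval of length $T$. By Lemma 1.1 the schedule is cohesive.

If $\sum_iy_i=1$ and $\|y\|_1\le2$, then (8) gives $|(y^T\Phi)_z-\bar\nu_z|\le\bar\nu_z/10$. In particular, $y^T\Phi$ again has sum $1$ and $\ell^1$ norm at most $2$. Iterating over consecutive intervals and passing to the limit, we obtain $|w_z(s)-\bar\nu_z|\le\bar\nu_z/10$, where $\bar\nu$ belongs to $[s,s+T]$. Summing over the leaders gives $|\beta-\bar\nu^TB|\le\bar\nu^TB/10$, which proves the claim about $\beta$. ∎

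## 4 Demonstration of Instability

We construct real periodic gains for which the trace of the period map is extremely sensitive to a common factor $\lambda$ in the gains. The Schwarz lemma then gives an unstable complex $\lambda$ near the real axis. Its argument supplies the deviation angle.

It suffices to treat $\kappa\le2$, since replacing a larger $\kappa$ by $2$ changes $Q$ by a factor bounded in terms of $K$. Put $G=\sqrt{n\gamma}$ and let $C_2$ be a large absolute constant. If $G<C_2\log n$, unit gains and an angle just above $\pi/n$ prove Theorem 2(b). **Assume from now on that $G\ge C_2\log n$.**

An event is *negligible* if its probability is at most $n^Ce^{-cG}$, with absolute constants that do not depend on $C_2$.

### 4.1 Moving traps

Put $\alpha=\gamma/8$ and $L=\lceil\sqrt{n/\gamma}\,\rceil$, so that $\alpha L\ge G/8$ and $L\le2n/G$. We use coefficients

$$a_i(t)=\lambda\,(1+\alpha\chi_i(t)),\qquad\chi_i(t)\in\{-1,0,1\}.\tag{9}$$

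If $|\lambda-1|\le\alpha/2$, then $(1+\gamma/2)|a_i|\in[1,\kappa]$. So the gains are admissible after a rescaling of time. For now, $\lambda$ is real and lies in $I=[1-\alpha/4,\,1+\alpha/4]$.

A walker at site $X$ at time $t$ has the moving coordinate $Y=X-t\in\mathbb R/n\mathbb Z$. The schedule consists of steps of two kinds, all of integer duration.

- A **trapping step** is specified by a nonempty set of integers $u$, with *trap* $u$ placed at $Y=uL\in[-n/8,n/8]$. We set $\chi=1$ where the nearest trap is ahead and $\chi=-1$ where it is behind. The step lasts $2n^4$, except that the last step of the period may last up to $3n^4$.
- A **free step** has $\chi=0$ and lasts $\lceil L/(2\alpha)\rceil$.

The *core* of a trap is its neighborhood of radius $L/100$. A *ridge* is a midpoint between cyclically adjacent traps. The following lemma is proved in Appendix B.

**Lemma 4.1.** *In any one step, outside a negligible event, the following holds for all walkers.*

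1. *A trapping step ends with every walker in a core.*
2. *In a trapping step, once a walker is at least $L/20$ from all ridges, it crosses no ridge.*
3. *In a trapping step, walkers that start in the same core coalesce.*
4. *In a free step, the displacement after time $t$ stays within $L/100$ of $(\lambda-1)t$.*

Suppose a step replaces trap $u$ by $u\pm1$, and $u\mp1$ is not a trap. By parts 1 and 2, the walkers in the old core move to the new core, and those in the other cores return to their own cores. A sequence of such steps is called a *slide*.

### 4.2 A biased coin

Suppose $0$ is a trap and every other trap has $|u|\ge3$. A **toss** consists of three steps: a trapping step with the current traps, a free step, and a trapping step in which $0$ is replaced by the two traps $-1,1$.

Define $q(\lambda)$ by running these three steps on the infinite line, with no other traps and with a walker started at $0$. It is the probability that this walker ends with $Y>0$.

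**Lemma 4.2.** *Outside a negligible event, a toss returns the walkers of the other cores to their cores. It sends all walkers of core $0$ to core $1$, or all of them to core $-1$, according to a coin that selects core $1$ with probability $q(\lambda)$. The coins of different tosses are independent.*

*Moreover, $q<1/10$ at the left end of $I$, $q>9/10$ at the right end, and*
$$\lambda q'(\lambda)\ge q(\lambda)(1-q(\lambda)).\tag{10}$$

*Proof.* We apply Lemma 4.1 throughout. In the first step, all walkers of core $0$ coalesce with the one that starts at $Y=0$. The free step keeps every walker within $L/5$ of its trap. So the walkers of the other cores return to their cores in the third step.

The walker from $Y=0$ crosses no ridge, except possibly the ridge at $0$ in the third step. It can therefore be coupled with the walker on the line so that they agree outside a negligible event. The outcome on the line is the coin. Different tosses use disjoint time intervals, so their coins are independent.

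At the ends of $I$, the free step carries this walker at least $L/8-L/50$ to the left or to the right of $0$. This decides the outcome outside a negligible event.

On the line, adding an arrow cannot decrease the final position. So the indicator $f$ of the event defining $q$ has $D_xf\in\{0,1\}$. It depends on only finitely many sites, and (10) follows from (3). ∎

### 4.3 Amplification of the bias

We define procedures $\mathcal A_m$ that replace trap $0$ by the traps $-1,1$, in the presence of other traps with $|u|\ge2m+3$. The procedure $\mathcal A_0$ is a toss. For $m\ge1$, put $\varepsilon=(-1)^{m-1}$ and define $\mathcal A_m$ as follows.

1. Run $\mathcal A_{m-1}$.
2. Slide trap $\varepsilon$ to $\varepsilon(2m+1)$, then slide trap $-\varepsilon$ to $0$.
3. Run $\mathcal A_{m-1}$ again.
4. Slide trap $\varepsilon(2m+1)$ to $\varepsilon$, where the two traps merge.

Every slide meets the condition stated after Lemma 4.1, and $\mathcal A_m$ has $O(2^m)$ steps. A walker from core $0$ ends in core $-\varepsilon$ exactly when both runs have outcome $-\varepsilon$. Thus $\mathcal A_{2D}$ evaluates an alternating AND/OR tree of independent coins. The tree has outcome $+1$ with probability $F^{\circ D}(q)$, the $D$th iterate of

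$$F(x)=(2x-x^2)^2.$$

Let $D=\lfloor c_1G\rfloor$, with $c_1>0$ a small absolute constant, and let $u_*=4D+3$. Then $u_*L\le n/8$. One period of the schedule consists of:

- a trapping step with traps $\{0,u_*\}$;
- the procedure $\mathcal A_{2D}$;
- a slide of $1$ to $u_*$, then a slide of $-1$ to $0$;
- a trapping step with traps $\{0,u_*\}$, prolonged so that the period $\Pi$ is a multiple of $n$.

Let $\Psi(\lambda)$ be the matrix with $y(\Pi)^T=y(0)^T\Psi(\lambda)$ for solutions of (2). It is an entire function of $\lambda$.

**Lemma 4.3.** *Uniformly for $\lambda\in I$,*
$$\operatorname{tr}\Psi(\lambda)=2-F^{\circ D}(q(\lambda))+O(4^Dn^Ce^{-cG}).$$

*Proof.* The trace is the expected number of fixed points of $\varphi_{0,\Pi}$. At times $0$ and $\Pi$, the moving and fixed coordinates agree.

Exclude the $O(4^D)$ negligible events. Every walker ends in core $0$ or core $u_*$, so all fixed points lie in these cores. The walkers of core $u_*$ coalesce and end in that core, which gives exactly one fixed point. The walkers of core $0$ also coalesce. They end in core $0$, and give a second fixed point, exactly when the tree has outcome $-1$. On the excluded events there are at most $n$ fixed points. ∎

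Choosing first $c_1$ small and then $C_2$ large makes the error smaller than any prescribed absolute constant.

### 4.4 Proof of Theorem 2(b)

The map $F$ is increasing on $[0,1]$ and fixes $x_*=(3-\sqrt5)/2$, where $F'(x_*)=4x_*>3/2$. So there is an absolute $\eta\in(0,1/10)$ such that
$$F^{\circ D}\big(x_*+\eta(2/3)^D\big)\ge x_*+\eta.$$

By Lemma 4.2 there are $\lambda_0<\lambda_1$ in $I$ with $q(\lambda_0)=x_*$ and $q(\lambda_1)=x_*+\eta(2/3)^D$. Between them, (10) gives $q'\ge1/10$. With Lemma 4.3 we obtain
$$\lambda_1-\lambda_0\le(2/3)^D,\qquad|\operatorname{tr}\Psi(\lambda_1)-\operatorname{tr}\Psi(\lambda_0)|\ge\eta/2.$$

Put $\varrho=8n\eta^{-1}(2/3)^D$. If $|\operatorname{tr}\Psi|\le n$ held on the complex disc $|\lambda-\lambda_0|\le\varrho$, the Schwarz lemma would bound the last difference by $2n(2/3)^D/\varrho=\eta/4$. Hence, for some $\lambda$ in this disc, $\Psi(\lambda)$ has an eigenvalue of modulus greater than $1$.

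For large $C_2$ we have $2\varrho\le e^{-c'G}\le\alpha/4$, with $c'>0$ absolute. So $|\lambda-1|\le\alpha/2$ and $|\arg\lambda|\le2\varrho\le e^{-c'G}$.

Reverse (9) in time, repeat it periodically, and rescale time as in Section 4.1. This gives admissible gains, the common constant angle $-\arg\lambda$, and the period map $\Psi(\lambda)$ for $\dot P=AP$. A left eigenvector $v$ of the unstable eigenvalue satisfies $v^T\mathbf 1=0$. Therefore the shape grows exponentially whenever $v^TP(0)\ne0$. Since $Q\le2G$, this proves Theorem 2(b). ∎

## 5 Summary and discussion

The two assumptions of [1] play different roles.

- With unit gains, the angles need be neither common nor constant. The threshold remains $\pi/n$, and below it the group follows the broadcast.
- With gains varying in any fixed interval $[1,\kappa]$, $\kappa>1$, the threshold falls to $\exp(-\Theta(\sqrt n))$. For bounded $\kappa=\kappa(n)$, it stays at least an inverse power of $n$ exactly when $\kappa-1=O(\log^2n/n)$.

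Theorem 2 determines the exponent up to constant factors, and we have not found the best constants. It concerns worst-case schedules. Randomly varying gains may tolerate much larger angles.

## Appendix A. Proof of Lemma 3.3

### A.1 Pivotal coins

Generate the arrows on $[0,t]$ from Poisson *candidates* of intensity $2k_i$. Each candidate has a fair coin that decides whether it is an arrow. Let $X_0$ be independent with law $\nu(0)$, and let $f$ be the indicator of $\varphi_{0,t}(X_0)=z$. Then $\mathbb Ef=\nu_z(t)$.

Let $\mathcal P$ be the set of *pivotal* candidates, those for which flipping the coin changes $f$. By the Mecke formula and the independence of past and future arrows, the left side of (7) is at most $\frac12\mathbb E|\mathcal P|$. Whether a candidate is pivotal does not depend on its own coin, so
$$\tfrac12\,\mathbb E|\mathcal P|=\mathbb E\big[f\,|\mathcal P|\big].$$

We reveal $X_0$ and all candidates, and then reveal the coins gradually. Let $S$ be the set of *free* candidates, whose coins are unrevealed. Every choice below uses only revealed information and independent randomness. So the free coins remain independent and fair.

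For $v\in S$, let $R_v$ be the set of sites that the walker can occupy just before $v$, over all values of the free coins. The *width* is $\max_{v\in S}|R_v|$, or $0$ if $S$ is empty. Revealing coins cannot enlarge any $R_v$. If the width is at most $1$, only the last free candidate can be pivotal.

An operation that replaces $S$ by $S'$ has *cost* $\Theta$ if
$$\mathbb E\big[f\,|\mathcal P\cap S|\big]\le\Theta\,\mathbb E\big[f\,|\mathcal P\cap S'|\big].$$
Splitting $S$ into $\Theta$ classes and keeping a uniformly random one has cost $\Theta$. We will reduce the width to at most $1$ at total cost $e^{CQ}$, outside an event of very small probability.

### A.2 One round

Suppose the width is at most $m$, where $m\ge2$, and fix an integer $\ell\ge2$. First reveal the free coins on which $f$, as a function of the free coins, does not depend. None of these is pivotal. List the remaining free candidates in time order as $v_1,v_2,\dots$.

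For each $v_r$ except the last, the two values of its coin define two maps $R_{v_r}\to R_{v_{r+1}}$. The maps differ, because $f$ depends on this coin. They can differ only at the site of $v_r$. Two bijections between the same finite sets cannot differ at exactly one point. So one of the maps has an image of size at most $m-1$. Designate one such value of the coin as *good*.

Next, choose a uniformly random residue class modulo $\ell$, and reveal every $v_r$ whose index lies outside it. Call a remaining $v_r$ *narrow* if $r\le\ell$, or if one of $v_{r-\ell+1},\dots,v_{r-1}$ shows its good value. A narrow candidate now has $|R_{v_r}|\le m-1$.

Finally, use an independent fair choice to do one of the following, revealing the coins that are not kept.

- In a **narrowing round**, keep the narrow candidates. The width is then at most $m-1$.
- In a **thinning round**, keep the other candidates. Given the past, any $d$ specified candidates all survive with probability at most $2^{-(\ell-1)d}$, because their preceding blocks are disjoint.

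The round has cost $2\ell$.

### A.3 Halving the width

Suppose the width is at most $2N$. Put $W_N=4\kappa n(H_N+1)$, and let $\ell_N$ be the least integer with $2^{(\ell_N-1)N}\ge W_N$.

*Stage $N$* consists of $2N-1$ rounds with parameter $\ell_N$. In each round, $m$ is $2N$ minus the number of earlier narrowing rounds of the stage. The stage ends by keeping every $d$th free candidate, with a uniformly random offset. Its cost is at most $d(2\ell_N)^{2N}$.

If at least $N$ rounds are narrowing, the final width is at most $N$. Otherwise at least $N$ rounds are thinning. The types of the rounds can be drawn in advance, and we condition on them.

The expected number of sets of $d$ candidates that span a time at most $H_N+1$ is at most $2\kappa nT(W_N/2)^{d-1}$. Each such set survives the thinning rounds with probability at most $W_N^{-d}$. So, except with probability $2\kappa nT2^{-d}$, none survives. In that case, consecutive free candidates at the end of the stage are more than $H_N+1$ apart.

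Between two such candidates lies an interval $[s,s+H_N]$ with integer $s$, all of whose coins are revealed. By Lemma 3.1, the maps $\varphi_{s,s+H_N}$ of all such intervals in $[0,t]$ have images of size at most $N$, except with probability $Tne^{-d}$.

Therefore the stage ends with width at most $N$, except with probability $3\kappa nT2^{-d}$. If it does not, we declare *failure* and leave $S$ unchanged from then on.

### A.4 The total cost

Let $N_0$ be the power of $2$ with $Q\le N_0<2Q$. At the start, keep each candidate independently with probability $1/W_{N_0}$, and then keep every $d$th one with a random offset. The argument of A.3 shows that the width is then at most $N_0$, with the same bound on the failure probability. The cost is $dW_{N_0}\le e^{CQ}$, since $\kappa^{n/N_0}\le e^{n\gamma/Q}\le e^Q$.

Now run the stages $N=N_0/2,\,N_0/4,\dots,1$. For these $N$ we have $\log W_N\le CQ+Q^2/N$, so $\ell_N\le C(Q/N)^2$. The total cost $\Theta$ satisfies

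$$\log\Theta\le CQ+\sum_N\Big(\log d+2N\log\frac{CQ^2}{N^2}\Big)\le C'Q.$$

Indeed, there are $O(\log2Q)$ stages and $\log d=O(\log2Q)$, while the remaining terms sum to $O(Q\sum_{r\ge1}r2^{-r})$.

Let $Z$ be the total number of candidates. It is Poisson with mean at most $2\kappa nT$, and $T\le de^{CQ^2}$. By Cauchy–Schwarz,
$$\mathbb E[Z\,\mathbf 1_{\rm failure}]\le d^2e^{CQ^2}2^{-d/2},$$
where this $C$ does not depend on $C_1$. For large $C_1$ the right side is at most $e^{-5Q^4}$, which is at most $\nu_z(t)$ by Lemma 3.2. Without failure, the final set satisfies $|\mathcal P\cap S|\le1$. Hence

$$\mathbb E\big[f\,|\mathcal P|\big]\le\Theta\big(\mathbb Ef+\mathbb E[Z\,\mathbf 1_{\rm failure}]\big)\le2\Theta\,\nu_z(t).$$

This proves (7) with $\Lambda=2\Theta$. ∎

## Appendix B. Proof of Lemma 4.1

By a union bound it suffices to treat one walker, or one pair. Put $\zeta=\alpha/4$, so that $\zeta\ge1/n$ and $\zeta L\ge G/32$. All rates lie in $[1/2,2]$. They are at least $1+2\zeta$ where $\chi=1$ and at most $1-2\zeta$ where $\chi=-1$.

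In a trapping step, let $\xi$ be the distance from $Y$ to the nearest trap, and put $V=e^{\zeta\xi}$. The coordinate $Y$ moves with velocity $-1$ and makes jumps of $+1$. It spends zero time on ridges. Away from the ridges, and where $\xi\ge1$, the generator $\mathcal L$ satisfies

$$\frac{\mathcal LV}V\le\max\big\{-\zeta+(1-2\zeta)(e^\zeta-1),\ \ \zeta-(1+2\zeta)(1-e^{-\zeta})\big\}\le-\zeta^2.$$

Including the region $\xi<1$, we have $\mathcal LV\le-\zeta^2V+C$.

*Part 1.* At the end of the step, $\mathbb EV\le e^{\zeta n-2\zeta^2n^4}+C\zeta^{-2}\le C'n^2$. By Markov's inequality, the event $\xi\ge L/100$ is negligible.

*Part 2.* The process $V+C(3n^4-t)$ is a nonnegative supermartingale. So, after any stopping time, $\xi$ rises by $x$ above its value at that time with probability at most $Cn^4e^{-\zeta x}$.

Consider the first time at which the walker is at least $L/20$ from all ridges. To cross the ridge on its own side of the trap, it must raise $\xi$ by at least $L/20-1$. To cross the other ridge, it must first come within distance $1$ of the trap and then raise $\xi$ by at least $L/2-2$. Both events are negligible.

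*Part 3.* While two walkers lie between the same pair of ridges, the rear one jumps at least as fast as the front one. So $(n-\text{gap})^2-t$ is a submartingale until they meet or one of them crosses a ridge. From any starting state, this takes expected time at most $n^2$. By the Markov property, it takes longer than $2n^4$ with probability at most $2^{-n^2}$. Crossing a ridge is negligible by part 2.

*Part 4.* The jumps form a Poisson process of rate $\lambda$, observed for a time $O(L/\alpha)$. By the exponential maximal inequality, it deviates from its mean by more than $L/100$ with probability at most $2e^{-c\alpha L}$. ∎
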